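# Neither Polynomial nor Exponential: The Regret of Bayesian Optimisation over High-Dimensional Categorical Search Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The regret guarantee of Wan et al. (2021) for Bayesian optimisation over $d$ categorical variables grows exponentially with $d$. We show that the true cost under their Gaussian process prior is quasi-polynomial. With $d^q$ evaluations, a simple strategy has regret at most $\sqrt d\,(C/q)^q$, and with $d^{O(\log d/\log\log d)}$ evaluations it finds the exact maximiser. When the kernel parameters exceed a constant independent of $d$, we prove a matching lower bound for all adaptive strategies. The optimal regret is then $\sqrt d\,q^{-(1+o(1))q}$ for $1\ll q\ll\log d/\log\log d$, and the optimal cumulative regret over an unlimited horizon is $d^{\Theta(\log d/\log\log d)}$. We also determine the information gain at these budgets, and find that the usual bounds based on it cannot give the optimal rate.

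## 1 Introduction

Bayesian optimisation (BO) is often applied to functions of many categorical variables. A standard method is CASMOPOLITAN (Wan et al., 2021), which combines trust regions with a Gaussian process (GP) whose kernel is an exponentiated Hamming similarity. Its main guarantee for categorical spaces, their Theorem 3.3, bounds the regret after $I$ restarts by $\sqrt{I\gamma_I\log N}$ up to logarithmic factors. Here $N\ge2^d$ is the number of configurations, and the maximum information gain is bounded by $\gamma_I=O(N\log I)$.

This guarantee is informative only when there are about as many restarts as configurations. Wan et al. point out the exponential dependence and suggest that it may be unavoidable without stronger assumptions. We determine how many evaluations the model actually requires. Our contributions are as follows.

- We bound the information gain of the categorical kernel from both sides, and extend the upper bound to the mixed kernel. This removes the factor $N$.
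- We prove a regret bound that, relative to the scale $\sqrt d$ of the optimum, is essentially the *square* of the information gain bound, even when the exact $\gamma_T$ is used.
- We prove a matching lower bound when the kernel parameters are large enough. It allows adaptive queries, noiseless observations and unlimited computation. To our knowledge, it is the first super-polynomial lower bound under this prior.

## 2 Related work

**BO for categorical and mixed spaces.** The kernel we study is a diffusion kernel with a known spectrum (Kondor and Lafferty, 2002; Doumont et al., 2025). Analyses after Wan et al. reduce the cardinality of the space by an embedding (Deshwal et al., 2023), or bound the information gain by the rank of the categorical kernel (Zhao et al., 2025).

**Regret and information gain.** For a GP sample on $N$ points, the general upper bound has order $\sqrt{T\gamma_T\log N}$ (Srinivas et al., 2010; Russo and Van Roy, 2014). Janz et al. (2026) give sharp rates for $\gamma_T$ in fixed dimension. The lower bounds of Iwazaki (2026) and Ma and Scarlett (2026) concern the worst function in a ball of the reproducing kernel Hilbert space (RKHS), and do not apply to a draw from the prior. Ghorbani et al. (2021) showed that kernel regression with about $d^q$ samples learns polynomials up to degree $q$. This is the intuition behind our upper bounds.

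**Random landscapes.** On binary variables, the GP is a mixed $p$-spin glass. Overlap gaps in such models rule out stable algorithms (Gamarnik et al., 2020), and follow from a first moment computation when $p$ is large (Gamarnik et al., 2023). A BO strategy need not be stable: it can learn all low-degree terms and maximise their sum exhaustively.

We borrow a positive correlation argument from Huang and Sellke (2025), and the passage from chaos to multiple peaks from Chatterjee (2014). We also resample through a Gaussian channel, as in stochastic localisation (El Alaoui and Montanari, 2022). The new steps are a bound on how many peaks $T$ evaluations can expose, and a change of measure showing that none of them is likely to be near the top.

## 3 Optimal Regret for Categorical Search Spaces

**Problem statement.** Let $\mathcal H=\prod_{i=1}^d\{1,\dots,n_i\}$ with $2\le n_i\le n$, and let $N=|\mathcal H|$. Wan et al. use the kernel $\exp\big(\frac1d\sum_i\ell_i\mathbf 1\{h_i=h_i'\}\big)$. We assume $0<\ell_-\le\ell_i\le\ell_+$ and divide by the constant diagonal, which rescales the problem by a bounded factor:

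$$k_h(h,h')=\exp\Big(-\frac1d\sum_{i=1}^d\ell_i\mathbf 1\{h_i\ne h_i'\}\Big).$$

The objective is $f\sim GP(0,k_h)$. Its maximiser $h^*$ is almost surely unique. A strategy knows the kernel and chooses $h_1,h_2,\dots$ adaptively, possibly at random. It observes $f(h_t)$ plus independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$.

The cumulative regret is $R_T=\sum_{t\le T}(f(h^*)-f(h_t))$. The simple regret of a recommendation $\hat h$ is $f(h^*)-f(\hat h)$. Let $R^*(T)$ and $r^*(T)$ be the infima of their expectations over strategies with $T$ evaluations. Recommending a random past query shows that $r^*(T)\le R^*(T)/T$.

Throughout, $d$ is sufficiently large. Positive constants $c,C$ depend only on $n,\ell_\pm,\sigma$ and may change between occurrences. We write

$$L=\frac{\log d}{\log\log d},\qquad \Lambda=\sqrt{2\log N}\in\big[\sqrt d,\sqrt{2d\log n}\big].$$

### 3.1 Categorical Search Space

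**Spectrum.** For $S\subseteq\{1,\dots,d\}$, define

$$\pi_i=\Big(1-\frac1{n_i}\Big)(1-e^{-\ell_i/d}),\qquad m_S=\prod_{i\in S}(n_i-1),\qquad \omega_S=\frac1{m_S}\prod_{i\in S}\pi_i\prod_{i\notin S}(1-\pi_i).$$

Expanding $k_h$ as a product over coordinates gives

$$k_h=\sum_S\omega_Sm_S\chi_S,\qquad \chi_S(h,h')=\prod_{i\in S}\frac{n_i\mathbf 1\{h_i=h'_i\}-1}{n_i-1}.$$

Under the uniform measure, the $m_S\chi_S$ are the kernels of mutually orthogonal projections of rank $m_S$. Hence $k_h(h,h')=\langle\Phi(h),\Phi(h')\rangle$ for unit vectors $\Phi(h)\in\mathbb R^N$ with one block for each $S$. For uniform $h$, the matrix $\Sigma=\mathbb E\,\Phi(h)\Phi(h)^\top$ is diagonal and equals $\omega_S$ on block $S$.

**Overlap.** Let $\rho(h,h')$ be the fraction of coordinates in which $h$ and $h'$ differ, and put $\bar\rho=\frac1d\sum_i(1-1/n_i)\ge\frac12$. Let $v(h)$ be the one-hot encoding of $h$, centred in each block and divided by $\sqrt{d\bar\rho}$. This is a unit vector, and

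$$Q(h,h'):=\langle v(h),v(h')\rangle=1-\rho(h,h')/\bar\rho .$$

In particular, $1-Q$ is a metric. Write $\succeq$ for the positive semi-definite order. We have $\frac1d\sum_i\mathbf 1\{h_i=h_i'\}\succeq Q/2$. The exponential series and the Schur product theorem therefore give, for every $j\ge1$,

$$k_h\succeq \frac{e^{-\ell_+}\ell_-}{d}\sum_i\mathbf 1\{h_i=h_i'\},\qquad k_h\succeq \frac{e^{-\ell_+}(\ell_-/2)^j}{j!}\,Q^j.\tag{1}$$

**Strategy.** Our regret upper bounds are attained by the following procedure.

> **Algorithm 1**, with exploration budget $T$.
> 1. Evaluate $f$ at $T$ independent uniform points of $\mathcal H$.
> 2. Recommend a maximiser $\hat h$ of the posterior mean.
> 3. Spend any further evaluations at $\hat h$.

### 3.2 Extension to Mixed Search Spaces

For additional continuous variables, Wan et al. use

$$k=\lambda k_hk_x+(1-\lambda)(k_h+k_x),\qquad \lambda\in[0,1].$$

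We take $k_x$ to be a fixed bounded kernel. For any kernel, let $\gamma(T;\cdot)$ be the supremum of $\frac12\log\det(I+\sigma^{-2}K)$ over Gram matrices $K$ of $T$ points, with repetitions allowed. We assume that $\gamma(t;k_x)=O(t^{1-\theta_x})$ for some $\theta_x\in(0,1)$. This holds for the Matérn 5/2 and squared exponential kernels on a cube (Srinivas et al., 2010).

### 3.3 Theoretical Analysis

We begin with the information gain (Theorem 3.1). We then bound the regret from above (Theorem 3.2) and from below (Theorem 3.3), and combine the two in our main result (Theorem 3.4). All proofs are in App. B.

**Theorem 3.1.** *Let $T=d^q$ with $1\le q\le\log d$.*

1. *For the categorical kernel, $T(c/q)^q\le\gamma(T;k_h)\le T(C/q)^q$.*
2. *For the mixed kernel, $\gamma(T;k)\le T(C/q)^q$, where $C$ also depends on $k_x$.*

**Theorem 3.2.** *Let $T=d^q$ with $2\le q\le d$. Algorithm 1 satisfies*

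$$\mathbb E\big[f(h^*)-f(\hat h)\big]\le\sqrt d\,(C/q)^q,\qquad \Pr(\hat h\ne h^*)\le d\,(C/q)^{q/2}.$$

**Theorem 3.3.** *There is a constant $\ell_*$, depending only on $n$, such that the following holds whenever $\ell_-\ge\ell_*$. For a suitable constant $c_0>0$, put $\tau_j=(c_0/j)^j$. For all integers $j,T\ge1$ and every strategy, even one with noiseless observations,*

$$\Pr\Big(\max_{t\le T}f(h_t)\ge f(h^*)-\tau_j\sqrt d\Big)\le\exp\big(CjT^{1/j}-c\,\tau_jd\big).$$

**Theorem 3.4.** *Suppose that $\ell_-\ge\ell_*$, and let $d\to\infty$.*

1. *For fixed $q$, $r^*(\lfloor d^q\rfloor)=\Theta(\sqrt d)$. If $T=d^q$ with $q\to\infty$ and $q=o(L)$, then*
$$r^*(T)=\sqrt d\;q^{-(1+o(1))q},\qquad R^*(T)=T\sqrt d\;q^{-(1+o(1))q}.$$
2. *For fixed $\varepsilon>0$, the least $T$ with $r^*(T)\le\varepsilon$ lies between $d^{(1/4-o(1))L}$ and $d^{(1/2+o(1))L}$.*
3. *Some strategy has $\sup_TR_T\le d^{(2+o(1))L}$ with probability $1-o(1)$. Every strategy has $\sup_TR_T\ge d^{(1/4-o(1))L}$ with probability $1-o(1)$.*

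*All the upper bounds hold for every $\ell_->0$.*

**Discussion.** The bound of Wan et al. is vacuous at every budget in Theorem 3.4. Theorem 3.1 can be substituted for their information gain estimate, but this does not give the optimal rate. By its lower bound, $\sqrt{\gamma_T\log N/T}$ equals $\sqrt d\,q^{-(1/2+o(1))q}$ in the range of part 1. Its exponent is half the optimal one.

We count evaluations and do not assume that local surrogates are exact. Wan et al. count restarts, and allow $f$ to agree with a GP sample only at certain points. Our regret upper bounds also apply to restart regret when Algorithm 1 chooses the restart centres. It suffices that $f$ agrees with a GP sample at those centres, that the two have the same maximum value, and that local search does not decrease $f$.

For mixed spaces, consider an objective of RKHS norm at most a constant $B$. On a finite domain $\mathcal Z$, Theorem 1 of Li and Scarlett (2022) gives regret $(B+\sqrt{\log(|\mathcal Z|/\zeta)})\sqrt{T\gamma_T}$ with probability $1-\zeta$, up to logarithmic factors in $T$. Apply it to the product of $\mathcal H$ and a grid of size polynomial in $T$. For the two continuous kernels above, Theorem 3.1 then gives vanishing average regret after $d^{(1+o(1))L}$ evaluations.

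The results have limitations. The threshold $\ell_*$ from our proof is large, and we prove no regret lower bound below it. The constants in parts 2 and 3 of Theorem 3.4 do not coincide. Finally, we bound evaluations rather than computation, and maximising the posterior mean may be expensive.

## 4 Conclusion and Future Work

Under the categorical prior of Wan et al., quasi-polynomially many evaluations always suffice, and they are necessary once the kernel parameters exceed a constant. It remains to find the exact constant in the exponent, to settle the case of small $\ell_i$, and to prove matching Bayesian bounds for mixed spaces.

# Appendix

## A Primer on Probabilistic Tools

Besides the inequalities of Hoeffding and Fano, we use the following facts. For the first two, see Boucheron et al. (2013).

**(F1)** Let $X$ be a centred Gaussian vector with $N$ coordinates of variance at most one. Then $\mathbb E\max X\le\Lambda$ and $\Pr(\max|X|>2\Lambda)\le2N^{-3}$. For $s\ge0$, $\Pr(\max X\le\mathbb E\max X-s)\le e^{-s^2/2}$. For independent standard coordinates, $\mathbb E\max X=(1-o(1))\Lambda$.

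**(F2)** (Sudakov–Fernique.) If centred Gaussian vectors satisfy $\mathbb E(X_a-X_b)^2\le\mathbb E(Y_a-Y_b)^2$ for all $a,b$, then $\mathbb E\max X\le\mathbb E\max Y$.

**(F3)** (Tropp, 2012.) Let $X_1,\dots,X_T$ be independent positive semi-definite $N\times N$ matrices with $\mathbb EX_t=I$ and $\|X_t\|\le R$. Then $\sum_tX_t\succeq\frac T2I$ with probability at least $1-Ne^{-T/(8R)}$.

## B Proofs

We use one spectral estimate twice. For $1\le q\le d$, put $\theta=\log q/\log d\in[0,1]$. Since $\pi_i\le\ell_+/d$,

$$m_S\omega_S^{1-\theta}\le\prod_{i\in S}n^\theta\pi_i^{1-\theta}\le(Cq/d)^{|S|}.$$

Summing over sets gives, for every $i$,

$$\sum_Sm_S\omega_S^{1-\theta}\le e^{Cq},\qquad\sum_{S\ni i}m_S\omega_S^{1-\theta}\le\frac{e^{Cq}}d.\tag{2}$$

### B.1 Proof of Theorem 3.1

We first compare weighted designs with ordinary ones, using the greedy argument of Srinivas et al. (2010). Let $k'$ be a kernel with feature map $\varphi$ and $\|\varphi\|^2\le C$. Let $\Sigma'=\mathbb E\,\varphi\varphi^\top$ under a finitely supported distribution. We claim that, for every integer $m\ge1$,

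$$\log\det(I+m\sigma^{-2}\Sigma')\le C\gamma(m;k').\tag{3}$$

Set $A_0=I$ and $A_t=A_{t-1}+\sigma^{-2}\varphi_t\varphi_t^\top$. Here $\varphi_t$ maximises $\sigma^{-2}\varphi^\top A_{t-1}^{-1}\varphi$ over the support, and the maximum value is $y_t\le C$. Then

$$\sum_{t\le m}\log(1+y_t)=\log\det A_m\le2\gamma(m;k'),$$

so $\sum_{t\le m}y_t\le C\gamma(m;k')$. By monotonicity and concavity of $\log\det$, the left side of (3) is at most

$$\log\det A_m+m\sigma^{-2}\operatorname{tr}(A_m^{-1}\Sigma')\le\log\det A_m+\sum_{t\le m}y_t.$$

This proves (3).

*Upper bounds.* Since $k_h\succeq e^{-\ell_+}$, we have $k\preceq k_hk'$ with $k'=C(1+k_x)$, and $\gamma(t;k')=O(t^{1-\theta_x})$. The categorical case is covered by taking $k'=1$ and $\theta_x=\frac12$. For large $d$ we have $\theta\le\theta_x$. Hence

$$\log\det(I+y\sigma^{-2}\Sigma')\le Cy^{1-\theta}\quad\text{for all }y>0.$$

For $y\ge1$ this follows from (3), and for $y<1$ from $\log\det(I+A)\le\operatorname{tr}A$.

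Fix points $(h_t,x_t)_{t\le T}$, and let $\Sigma'=\frac1T\sum_t\varphi(x_t)\varphi(x_t)^\top$. Adding a common element of $\prod_i\mathbb Z_{n_i}$ to all the $h_t$ leaves the Gram matrix unchanged. We average over this shift. By concavity and (2), twice the information gain of these points is at most

$$\log\det(I+T\sigma^{-2}\,\Sigma\otimes\Sigma')\le C\sum_Sm_S(T\omega_S)^{1-\theta}\le CTq^{-q}e^{Cq}.$$

*Lower bound.* Since $q\le\log d$, there is an integer $p\in[q,q+C]$ with $T(\ell_+/d)^p\le\sigma^2$. Thus $T\omega_S\le\sigma^2$ whenever $|S|=p$. Also $\pi_i\ge c/d$ and $\prod_i(1-\pi_i)\ge e^{-\ell_+}$. Applying (3) to $k_h$ and the uniform distribution gives

$$\gamma(T;k_h)\ge c\sum_{|S|=p}m_S\log\Big(1+\frac{T\omega_S}{\sigma^2}\Big)\ge cT\binom dp\Big(\frac cd\Big)^p\ge T\Big(\frac cq\Big)^q.\qquad\square$$

### B.2 Proof of Theorem 3.2

The idea is to control the posterior variance of *differences* of $f$, and then to compare expected maxima.

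Write $f=\langle\xi,\Phi\rangle$ with $\xi$ standard Gaussian. Put $a=d^2/T\le1$ and $\Phi_t=\Phi(h_t)$. The matrices

$$(\Sigma+aI)^{-1/2}(\Phi_t\Phi_t^\top+aI)(\Sigma+aI)^{-1/2}$$

have mean $I$ and norm at most $2/a$. By (F3), except with probability $Ne^{-d^2/16}\le q^{-q}$,

$$d^2I+\sum_t\Phi_t\Phi_t^\top\succeq\frac T2(\Sigma+aI).$$

Fix a design with this property. Since $\sigma\le d$, the posterior covariance of $\xi$ satisfies

$$\Big(I+\sigma^{-2}\sum_t\Phi_t\Phi_t^\top\Big)^{-1}\preceq2a(\Sigma+aI)^{-1}.$$

Block $S$ of $\Phi(h)-\Phi(h')$ has squared norm $2\omega_Sm_S(1-\chi_S(h,h'))\le4\omega_Sm_S$. It vanishes if $h$ and $h'$ agree on $S$. Use (2), the inequality $a\omega/(a+\omega)\le a^\theta\omega^{1-\theta}$, and $a^\theta=q^{2-q}$. We obtain

$$\operatorname{Var}\big(f(h)-f(h')\mid\text{data}\big)\le8\sum_{i:h_i\ne h_i'}\sum_{S\ni i}m_S\frac{a\omega_S}{a+\omega_S}\le8\rho(h,h')\,q^{2-q}e^{Cq}.$$

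The prior variance of the same difference is $2(1-k_h(h,h'))\ge2(1-e^{-\ell_-})\rho(h,h')$. So, for every pair, the posterior variance is at most $\beta=(C/q)^q$ times the prior variance.

Let $\mu$ be the posterior mean. For any fixed design, $\mu$ is a centred Gaussian process and $\mathbb Ef(\hat h)=\mathbb E\max\mu\ge0$. The expected regret is therefore always at most $\Lambda$. This handles the exceptional designs and the case $\beta\ge1$.

Otherwise, by the law of total variance, each increment of $\mu$ has at least $1-\beta$ times the variance of the corresponding increment of $f$. By (F2),

$$\mathbb E\max f-\mathbb E\max\mu\le\big(1-\sqrt{1-\beta}\big)\mathbb E\max f\le\beta\Lambda.$$

This proves the first claim.

For the second, we use an isolation argument in the manner of Beier and Vöcking (2006). By (1), we may write $f(h)=f'(h)+b\sum_ig_{i,h_i}$. Here $b\ge c/\sqrt d$, and the $g_{i,z}$ are independent standard Gaussians, independent of $f'$. If the two largest values of $f$ differ by at most $\Delta$, then for some $(i,z)$,

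$$0\le\max_{h_i=z}f-\max_{h_i\ne z}f\le\Delta.$$

Given all the other variables, this confines $g_{i,z}$ to an interval of length $\Delta/b$. A union bound and Markov's inequality give

$$\Pr(\hat h\ne h^*)\le Cd^{3/2}\Delta+\sqrt d\,(C/q)^q/\Delta.$$

Optimising over $\Delta$ completes the proof. $\square$

### B.3 Proof of Theorem 3.3

We first show that the high points of $f$ form well separated clusters, and that it is very unlikely for only a few clusters to be near the top. We then bound the number of clusters that a strategy can expose. If one of these were near the top, a cheap change of measure would produce the unlikely event.

Fix $\eta=2^{-9}$ and $\epsilon=\eta^2/(72\log n)$. Call $(f,f')$ *$a$-correlated* if it has the law of $(f,\,af+\sqrt{1-a^2}\,g)$, where $g$ is an independent copy of $f$.

#### B.3.1 The landscape near its maximum

**Lemma B.1.** *If $\ell_-$ is large enough in terms of $n$, each of the following holds with probability at least $1-e^{-cd}$.*

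*(a) $(1-\epsilon)\Lambda\le\max f\le2\Lambda$.*

*(b) For a given $a$-correlated pair with $a\in[0,1]$, all $h,h'$ with $f(h),f'(h')\ge(1-4\epsilon)\Lambda$ satisfy $|Q(h,h')|\le\eta$ or $Q(h,h')>1-\eta$. If $a\le\epsilon$, they all satisfy $|Q(h,h')|\le\eta$.*

**Proof.** (a) Choose $\delta>0$, depending only on $n$, so that Hamming balls of radius $\delta d$ contain at most $N^{\epsilon/2}$ points. A greedy packing gives at least $N^{1-\epsilon/2}$ points with pairwise $\rho>\delta$. For large $\ell_-$, their correlations are at most $e^{-\ell_-\delta}\le\epsilon/2$. Comparison with independent Gaussians by (F2) gives $\mathbb E\max f\ge(1-\epsilon/2-o(1))\Lambda$. Now apply (F1).

(b) For fixed $h$ and uniform $h'$, the overlap $Q$ is a sum of $d$ independent centred terms, each with range at most $2/d$. By Hoeffding's inequality, at most $2N^2e^{-\eta^2d/2}$ pairs have $|Q|>\eta$.

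Take $\ell_-$ so large that $e^{-\ell_-\eta/2}\le\epsilon$. Every pair whose overlap is excluded in (b) then has $a\,k_h(h,h')\le\epsilon$. Thus $f(h)+f'(h')$ has variance at most $2(1+\epsilon)$, and it reaches $2(1-4\epsilon)\Lambda$ with probability at most

$$N^{-2(1-4\epsilon)^2/(1+\epsilon)}\le N^{-2+18\epsilon}\le N^{-2}e^{\eta^2d/4}.$$

A union bound finishes the proof. $\square$

From now on, $\ell_*$ is large enough for Lemma B.1, and also satisfies $\ell_*\ge2$ and $2e^{-\ell_*/2}\le\epsilon$.

**Lemma B.2.** *Let $1/d\le\tau\le1$. The maximisers of an $e^{-\tau}$-correlated pair satisfy $|Q|\le\eta$, except with probability $4e^{-c\tau d}$.*

**Proof.** Consider the stationary, reversible Markov chain

$$f_{i+1}=e^{-\tau}f_i+\sqrt{1-e^{-2\tau}}\,g_i,$$

where $f_0$ and the $g_i$ are independent copies of $f$. Let $h_i^*$ maximise $f_i$. Let $u_m$ be the probability that $Q(h_i^*,h_{i+1}^*)>1-\eta$ for all $0\le i<m$.

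Given $f_m$, the reversed past and the future are independent and identically distributed. Jensen's inequality therefore gives $u_{2m}\ge u_m^2$. Hence $u_m\ge u_1^m$ when $m$ is a power of two.

Let $m$ be the least power of two with $e^{-m\tau}\le\epsilon$, so that $m\le C/\tau\le Cd$. Suppose that Lemma B.1(a) holds for $f_0,\dots,f_m$, and that Lemma B.1(b) holds for $(f_0,f_i)$ with $1\le i\le m$. We show that the event defining $u_m$ cannot then occur.

On that event, $Q(h_0^*,h_i^*)>1-\eta$ implies $Q(h_0^*,h_{i+1}^*)>1-2\eta$ by the triangle inequality. Part (b) improves this to $Q(h_0^*,h_{i+1}^*)>1-\eta$. By induction $Q(h_0^*,h_m^*)>1-\eta$, which contradicts the last sentence of (b).

Thus $u_1^m\le(2m+1)e^{-cd}$, which gives $u_1\le e^{-c\tau d}$. By Lemma B.1, all other overlaps with $|Q|>\eta$ have total probability at most $3e^{-cd}$. $\square$

Call a function on $\mathcal H$ *$(m,s)$-multimodal* if there are $m$ points with pairwise $|Q|\le\eta$ at which it is within $s$ of its maximum.

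**Lemma B.3.** *For $m\ge2$ and $1/d\le\tau\le1/2$, the probability that $f$ is not $(m,4\tau\Lambda)$-multimodal is at most $4m^2e^{-c\tau d}$.*

**Proof.** Let $f_i=e^{-\tau}f+\sqrt{1-e^{-2\tau}}\,g_i$ for independent copies $g_1,\dots,g_m$ of $f$, and let $h_i^*$ maximise $f_i$. Any two of the $f_i$ are $e^{-2\tau}$-correlated. By Lemma B.2, all pairwise overlaps of the $h_i^*$ satisfy $|Q|\le\eta$, except with probability $2m^2e^{-c\tau d}$.

We can also write $f=e^{-\tau}f_i+\sqrt{1-e^{-2\tau}}\,g_i'$, where $g_i'$ is a copy of $f$ independent of $f_i$. Then

$$\max f-f(h_i^*)=(\max f-\max f_i)+(1-e^{-\tau})\max f_i-\sqrt{1-e^{-2\tau}}\,g_i'(h_i^*).$$

The second term exceeds $2\tau\Lambda$ with probability at most $e^{-cd}$. The third is a centred Gaussian with variance at most $2\tau$, so it exceeds $\tau\Lambda$ with probability at most $e^{-\tau\Lambda^2/4}$.

For the first term we use the rotation argument of Maurey and Pisier. Put $F_\alpha=f\cos\alpha+g_i\sin\alpha$. Let $\alpha_0\in[0,\pi/2]$ satisfy $\cos\alpha_0=e^{-\tau}$, so that $\alpha_0^2\le2\tau$. Then

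$$\max f_i-\max f=\int_0^{\alpha_0}(\partial_\alpha F_\alpha)(\arg\max F_\alpha)\,d\alpha.$$

For each $\alpha$, the process $\partial_\alpha F_\alpha$ is an independent copy of $F_\alpha$, so the integrand is standard Gaussian. By Jensen's inequality, the moment generating function of the integral at $y$ is at most $e^{y^2\alpha_0^2/2}$. The first term therefore exceeds $\tau\Lambda$ with probability at most $e^{-\tau\Lambda^2/4}$.

Since $\Lambda^2\ge d$, a union bound over $i$ proves the lemma. $\square$

#### B.3.2 Evaluations expose few clusters

A *cluster family* is a collection of disjoint nonempty subsets of $\mathcal H$, with $Q>1-\eta$ within each subset and $|Q|\le\eta$ between different subsets.

Fix $j\ge1$, and put $\Psi(h)=v(h)^{\otimes j}$ and $\kappa=8^{-j}$. A linear subspace $V$ of the tensor space *exposes* a cluster $\mathcal C$ if the convex hull of $\Psi(\mathcal C)$ contains a point within distance $\kappa$ of $V$.

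**Lemma B.4.** *A subspace of dimension at most $T$ exposes at most $\exp(4096\,jT^{1/j})$ members of any cluster family.*

**Proof.** Suppose that $V$ exposes $M$ clusters. We may assume $M\ge16$. Choose one point from each of them, and let $X$ be uniform on these points. Put $b=\frac12\log M$ and $Y=\sqrt b\,v(X)+Z$, where $Z$ is an independent standard Gaussian vector. Let $X'$ be a conditionally independent copy of $X$ given $Y$.

The mutual information between $X$ and $Y$ is at most $b/2=\frac14\log M$. Fano's inequality therefore gives $\Pr(X\ne X')\ge\frac12$.

Set $W=v(X)-v(X')$, so that $\|W\|\le2$. If $X\ne X'$, every $h$ in the cluster of $X$ satisfies $\langle\Psi(h),W^{\otimes j}\rangle\ge(1-2\eta)^j$. The same holds for every convex combination of these $\Psi(h)$. All such combinations have norm at most one, and one of them is within $\kappa$ of $V$. Writing $P_V$ for the projection onto $V$, we get

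$$\|P_VW^{\otimes j}\|\ge(1-2\eta)^j-2^j\kappa\ge2^{-j}\quad\text{whenever }X\ne X'.\tag{4}$$

The pair $(X',Y)$ has the law of $(X,Y)$. Hence $Z'=Y-\sqrt b\,v(X')$ is standard Gaussian, and $W=(Z'-Z)/\sqrt b$. For every fixed vector $y$, Minkowski's inequality gives

$$\big(\mathbb E\langle W,y\rangle^{2j}\big)^{1/(2j)}\le2\sqrt{2j/b}\,\|y\|.$$

Let $\Xi$ be the second moment matrix of $W^{\otimes j}$, and let $\widetilde W$ be an independent copy of $W$. Then

$$\|\Xi\|_F^2=\mathbb E\langle W,\widetilde W\rangle^{2j}\le(32j/b)^j.$$

Together with (4) and the Cauchy–Schwarz inequality, this yields

$$\tfrac12\,4^{-j}\le\operatorname{tr}(P_V\Xi)\le\sqrt T\,(32j/b)^{j/2}.$$

It follows that $b\le2048\,jT^{1/j}$. $\square$

#### B.3.3 Change of measure

Put $w=e^{-\ell_+}j^{-j}$. By (1), we may write

$$f=\bar f+\sqrt w\,\langle G,\Psi\rangle,$$

where $G$ has independent standard Gaussian entries and $\bar f$ is an independent Gaussian process.

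Let $c_1\in(0,\epsilon/4]$ be a constant to be chosen below. Set $c_0=c_1e^{-\ell_+}/64$ and

$$\tau=\tau_j\le c_1w\kappa^2,\qquad s=4\tau\Lambda,\qquad m=8\kappa^{-2}+1,\qquad u=\frac{4s}{\kappa\sqrt w}.$$

Then $\tau\sqrt d\le s\le\epsilon\Lambda$. We may assume $\tau\ge1/d$, since otherwise the claimed bound is trivial. Let $\mathcal B$ be the set of functions that are not $(m,s)$-multimodal.

*Step 1: clusters that do not depend on $G$.* Let $A=\{h:\bar f(h)\ge(1-3\epsilon)\Lambda\}$. Suppose that every pair in $A$ has $|Q|\le\eta$ or $Q>1-\eta$. By the triangle inequality, the second condition is then an equivalence relation on $A$, and its classes form a cluster family. If some pair violates both conditions, we take the empty family. In either case the family depends only on $\bar f$.

Let $\mathcal G$ be the event that the conclusions of Lemma B.1 hold with $f'=f$, and that $\max|f-\bar f|\le\epsilon\Lambda$. Since $2\sqrt w\le\epsilon$, (F1) gives $\Pr(\mathcal G^c)\le Ce^{-cd}$.

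On $\mathcal G$ we have $f\ge(1-4\epsilon)\Lambda$ throughout $A$, so the clusters partition $A$. On the same event, $A$ contains every point at which $f\ge\max f-s$.

*Step 2: the time of exposure.* Let $\mathcal F_t$ be generated by $\bar f$, the strategy's random seed, all noise variables, and $f(h_1),\dots,f(h_t)$. Let $V_t$ be the span of $\Psi(h_1),\dots,\Psi(h_t)$. Note that $V_t$ is $\mathcal F_{t-1}$-measurable.

Each evaluation reveals at most one new coordinate of $G$, in a direction determined by the past. By induction, given $\mathcal F_t$, the projection of $G$ onto $V_t^\perp$ is standard Gaussian on that subspace.

The space $V_0=\{0\}$ exposes no cluster. Indeed, each point in the convex hull of $\Psi(\mathcal C)$ has inner product at least $(1-\eta)^j>\kappa$ with $\Psi(h)$, for any $h\in\mathcal C$. On the other hand, $V_t$ exposes any cluster containing $h_t$.

Let $\mathcal N_t$ be the set of clusters exposed by $V_t$ but not by $V_{t-1}$. It is $\mathcal F_{t-1}$-measurable, and $|\mathcal N_t|\le M:=\exp(4096\,jT^{1/j})$ by Lemma B.4. On $\mathcal G$, the event in the theorem implies that, for some $t\le T$ and some $\mathcal C\in\mathcal N_t$,

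$$\max_{\mathcal C}f\ge\max f-s.\tag{5}$$

*Step 3: raising one cluster.* Condition on $\mathcal F_{t-1}$ and fix $\mathcal C\in\mathcal N_t$. Project the convex hull of $\Psi(\mathcal C)$ onto $V_{t-1}^\perp$. The point of least norm in the image has norm greater than $\kappa$. Normalising this point gives a unit tensor $\phi\perp V_{t-1}$ with $\langle\phi,\Psi(h)\rangle>\kappa$ for all $h\in\mathcal C$. Define

$$f^+=f+u\sqrt w\,\langle\phi,\Psi\rangle.$$

We claim that (5) implies $f^+\in\mathcal B$. Under (5) we have $\max f^+\ge\max f+3s$. Any $h$ with $f^+(h)\ge\max f^+-s$ then has $f^+(h)-f(h)\ge2s$, which means that $\langle\phi,\Psi(h)\rangle\ge\kappa/2$.

Suppose there were $m$ such points $z_1,\dots,z_m$ with pairwise $|Q|\le\eta$. Since $\eta^j\le\kappa^2/8$, we would have

$$\frac{m^2\kappa^2}4\le\Big\|\sum_{i=1}^m\Psi(z_i)\Big\|^2\le m+\frac{m^2\kappa^2}8.$$

This contradicts $m>8\kappa^{-2}$ and proves the claim.

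*Step 4: the cost of the shift.* Passing from $f$ to $f^+$ replaces $G$ by $G+u\phi$. Because $\phi\perp V_{t-1}$, the likelihood ratio of this shift given $\mathcal F_{t-1}$ is $\exp(u\langle G,\phi\rangle-u^2/2)$. Its conditional second moment is $e^{u^2}$. By the Cauchy–Schwarz inequality,

$$\Pr(f^+\in\mathcal B\mid\mathcal F_{t-1})\le e^{u^2/2}\,\Pr(f\in\mathcal B\mid\mathcal F_{t-1})^{1/2}.$$

Sum over $\mathcal C\in\mathcal N_t$ and $t\le T$, and take expectations. By Jensen's inequality and Lemma B.3, the probability in the theorem is at most

$$Ce^{-cd}+2mTM\exp\Big(\frac{u^2}2-\frac{c\tau d}2\Big),\tag{6}$$

where $c$ does not depend on $c_1$. Moreover,

$$u^2=\frac{256\,\tau^2\Lambda^2}{w\kappa^2}\le512\,c_1(\log n)\,\tau d.$$

Choose $c_1$ so small that $u^2\le c\tau d/2$. Finally, $\log(2m)\le Cj$ and $\log T\le jT^{1/j}$. After adjusting constants, (6) is at most $\exp(CjT^{1/j}-c\tau d)$. $\square$

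### B.4 Proof of Theorem 3.4

For the lower bounds, we count the recommendation as one more evaluation.

*Part 1.* For fixed $q$, Theorem 3.3 with a fixed integer $j>q$ gives $r^*=\Omega(\sqrt d)$. The bound $r^*\le\Lambda$ always holds.

Now let $q\to\infty$ with $q=o(L)$. Fix $\delta>0$ and take $j=\lceil(1+\delta)q\rceil$. Then $\tau_j=d^{-o(1)}$ and $(T+1)^{1/j}\le2d^{1/(1+\delta)}$, so the probability in Theorem 3.3 tends to zero. Hence

$$r^*(T)\ge(1-o(1))\,\tau_j\sqrt d=\sqrt d\,q^{-(1+\delta+o(1))q}.$$

Since $\delta$ is arbitrary, this gives the lower bounds for both $r^*$ and $R^*$.

For the upper bounds, run Algorithm 1 with exploration budget $\lceil T/d\rceil$. Each exploratory evaluation has expected regret at most $\Lambda$. Theorem 3.2 and the inequality $q^q\le d$ give

$$r^*(T)\le\frac{R^*(T)}T\le\frac{2\Lambda}d+\sqrt d\,(C/q)^q\le\sqrt d\,q^{-(1+o(1))q}.$$

*Lower bounds in parts 2 and 3.* Fix $0<a<\frac14$, and choose $b<\frac12$ with $b(1-b)>a$. Take $T=\lfloor d^{aL}\rfloor$ and $j=\lceil bL\rceil$. Then

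$$\tau_jd=d^{1-b+o(1)},\qquad j(T+1)^{1/j}=d^{a/b+o(1)}.$$

Since $a/b<1-b$, the probability in Theorem 3.3 tends to zero. With probability $1-o(1)$, each of the first $T$ evaluations and the recommendation therefore has regret at least $d^{1/2-b-o(1)}$, which tends to infinity. Letting $a$ increase to $\frac14$ proves both lower bounds.

*Upper bounds in parts 2 and 3.* Fix $\delta>0$. With exploration budget $\lceil d^{(1/2+\delta)L}\rceil$, Theorem 3.2 gives expected simple regret at most $d^{-\delta+o(1)}$.

With exploration budget $T_0=\lceil d^{(2+\delta)L}\rceil$, it gives $\Pr(\hat h\ne h^*)\le d^{-\delta/2+o(1)}$. When $\hat h=h^*$, no regret is incurred after exploration. By (F1), $\sup_TR_T\le4\Lambda T_0$ with probability $1-o(1)$. Letting $\delta$ decrease to zero completes the proof. $\square$
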